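\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}

\title{A Short Proof of Kuhn's Equivalence Theorem\\
for Causal Finite Games in Intrinsic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Heymann, De~Lara and Chancelier: in a
causal finite game in intrinsic form, a player with perfect recall can replace
any mixed strategy by an equivalent one in which her agents randomize
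independently. First, we observe that each of her agents can tell whether her
earlier agents have complied with a given pure strategy. Second, we let each
agent repeatedly draw a pure strategy and copy it wherever they have complied.
This defines one finite Markov chain per agent, and any product of stationary
distributions is a solution. The proof needs no atoms of information fields, no
conditional probabilities and no passage through behavioral strategies.
\end{abstract}

\section{Introduction}

Kuhn~\cite{Kuhn} proved, for finite games on trees, that a player with perfect
recall gains nothing by correlating her choices across information sets. His
proof conditions the mixed strategy on the event that the player's own choices
allow an information set to be reached, and then multiplies the resulting
ratios along a play. Conditioning is also the method of Aumann~\cite{Aumann} for
infinite games, of the textbooks~\cite{OR,MSZ}, and of recent extensions such
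as~\cite{FS}. The same ratios appear in the sequence form~\cite{vS}.

In Witsenhausen's intrinsic model~\cite{W71,W75} there is no tree: information
is given by fields over a product set, and the order in which the agents act
may depend on the configuration. Heymann, De~Lara and Chancelier~\cite{HDC20}
built games on this model and proved Kuhn's theorem for the causal finite ones.
Their proof has three stages. They define a behavioral strategy by ratios, and
show that these are constant on each atom of an information field. They convert
it into independent lotteries over pure strategies, by means of a product
measure indexed by atoms. Then they compare the outcome distributions. Their
later article~\cite{HDC22} covers continuous action sets, with a proof that
rests on four lemmas.

In this paper, we prove the theorem of~\cite{HDC20}, with the same assumptions
and the same conclusion, by producing the independent lotteries directly. An
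agent holds a pure strategy of his own. He draws a pure strategy of the player
from her mixed strategy, and lets it overwrite his own on the configurations
where the player's earlier agents have complied with the draw. His lottery is
any probability distribution that this operation leaves invariant. Writing the
invariance at one configuration gives a linear equation, from which the theorem
follows. As nothing is divided, events of probability zero need no separate
treatment.

Several ingredients come from earlier work. The definitions and the
factorization~\eqref{eq:factorization} are those of~\cite{HDC20}, and the final
multiplication along the order of play is Kuhn's. Taking a product of stationary
distributions, one per decision maker, is a device from the existence proofs
for correlated equilibria of Hart and Schmeidler~\cite{HS} and of Nau and
McCardle~\cite{NM}. Fixed points of averages of mappings that overwrite part of
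a strategy are used in~\cite{FCMG} to learn extensive-form correlated
equilibria. Markov chains that overwrite coordinates at random are among the
semigroup walks studied by Brown~\cite{Brown}. To our knowledge, these ideas
have not been used before to prove Kuhn's theorem.

Sect.~\ref{sec:model} and Sect.~\ref{sec:games} recall what is needed to state
the theorem, first on the intrinsic model and then on games. The proof is in
Sect.~\ref{sec:Kuhn}, and Sect.~\ref{sec:discussion} compares it with the
earlier one. Appendix~\ref{app:stationary} proves the standard fact that a
finite Markov chain has a stationary distribution. As in~\cite{HDC20}, we say
``she'' for a player and ``he'' for an agent.

\section{The finite intrinsic model of Witsenhausen}
\label{sec:model}

We recall agents, information and pure strategies in~\S\ref{ssec:model}, then
causality and solvability in~\S\ref{ssec:causality}.

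\subsection{Finite W-models and pure W-strategies}
\label{ssec:model}

A \emph{field} over a finite set is a nonempty family of subsets that is closed
under complement and union. A mapping on that set is \emph{measurable} with
respect to a field if the preimage of each value belongs to the field.

\begin{definition}[\cite{W71,W75,HDC20}]
A \emph{finite W-model} consists of nonempty finite sets $\bA$ (the agents),
$\Omega$ (the states of Nature) and $\bU_a$ (the decisions of agent $a\in\bA$),
together with an \emph{information field} $\cI_a$ for each agent, which is a
field over the \emph{configuration space}
\[
  \bH=\Omega\times\prod_{a\in\bA}\bU_a .
\]
A \emph{pure W-strategy} of agent~$a$ is an $\cI_a$-measurable mapping from
$\bH$ to $\bU_a$.
\end{definition}

We write $h_a$ for the decision of agent~$a$ in the configuration~$h$, and
$\Lambda_a$ for the set of his pure W-strategies. This set is finite, and it is
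nonempty since it contains the constant mappings.

\subsection{Causality and solvability}
\label{ssec:causality}

An \emph{ordering} is a nonempty sequence $\kappa$ of distinct agents. Its last
term is denoted by $\kappa^\star$, and the set of its other terms by
$\|\kappa^-\|$. A \emph{configuration-ordering} $\varphi$ assigns to each
$h\in\bH$ an ordering $\varphi(h)$ of all the agents. We set
\[
  \bH^\varphi_\kappa=\{h\in\bH \,;\, \varphi(h)\text{ begins with }\kappa\}.
\]

\begin{definition}[\cite{W71,W75}]
A finite W-model is \emph{causal}, with configuration-ordering $\varphi$, if,
for every ordering $\kappa$ and every $H\in\cI_{\kappa^\star}$, membership in
$\bH^\varphi_\kappa\cap H$ depends only on the state of Nature and on the
decisions of the agents in $\|\kappa^-\|$.
\end{definition}

Witsenhausen~\cite{W71} proved that a causal model is \emph{solvable}: for every
$\lambda\in\prod_{a\in\bA}\Lambda_a$ and every $\omega\in\Omega$, exactly one
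$u\in\prod_{a\in\bA}\bU_a$ satisfies
\begin{equation}\label{eq:loop}
  \lambda_a(\omega,u)=u_a ,\qquad\forall a\in\bA .
\end{equation}
This solution is denoted by $M_\lambda(\omega)$. As in~\cite{HDC20},
Witsenhausen's result serves only to define the outcome of the game.

\section{Games in intrinsic form and their randomized strategies}
\label{sec:games}

We group agents into players in~\S\ref{ssec:games}, and write the distribution
of the outcome in~\S\ref{ssec:outcome}. The set of probability distributions on
a finite set $\bD$ is denoted by $\Delta(\bD)$.

\subsection{Finite W-games, mixed and product-mixed W-strategies}
\label{ssec:games}

\begin{definition}[{\cite[\S3.1, \S3.2]{HDC20}}]
A \emph{finite W-game} is a finite W-model with a partition
$(\bA^p)_{p\in\bP}$ of the agents into nonempty sets, one for each
\emph{player}~$p$, and with preferences for the players (which play no role
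here). It is \emph{causal} if its W-model is.

Let $\Lambda^p=\prod_{a\in\bA^p}\Lambda_a$. A \emph{mixed W-strategy} of
player~$p$ is an element of $\Delta(\Lambda^p)$. It is \emph{product-mixed} if it
has the form $\bigotimes_{a\in\bA^p}\pi_a$, with $\pi_a\in\Delta(\Lambda_a)$.
\end{definition}

\subsection{Distribution of the outcome}
\label{ssec:outcome}

In a causal finite W-game, let $\mu=(\mu^p)_{p\in\bP}$ be a profile of mixed
W-strategies. For $\omega\in\Omega$, we denote by $\bQ^\omega_\mu$ the
distribution of $M_\lambda(\omega)$ when $\lambda$ has distribution
$\bigotimes_{p\in\bP}\mu^p$. We also set
\[
  \Lambda^p(h)=\{\lambda\in\Lambda^p \,;\, \lambda_a(h)=h_a,\ \forall a\in\bA^p\},
  \qquad\forall h\in\bH .
\]
By~\eqref{eq:loop}, the profiles $\lambda$ such that $M_\lambda(\omega)=u$ form
the product set $\prod_{p\in\bP}\Lambda^p(h)$, where $h=(\omega,u)$. Hence
\begin{equation}\label{eq:factorization}
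  \bQ^\omega_\mu(\{u\})=\prod_{p\in\bP}\mu^p\bigl(\Lambda^p(h)\bigr),
  \qquad\forall h=(\omega,u)\in\bH .
\end{equation}

\section{Kuhn's equivalence theorem by stationarity}
\label{sec:Kuhn}

We recall the definition of perfect recall in~\S\ref{ssec:recall}, and draw from
it in~\S\ref{ssec:compliance} the only consequence that we need. The theorem is
stated and proved in~\S\ref{ssec:main}. The complements
in~\S\ref{ssec:complements} are not used in the proof.

\subsection{Perfect recall in causal W-games}
\label{ssec:recall}

For $\bB\subset\bA$, the \emph{choice field} $\cC_\bB$ is the smallest field
over $\bH$ that contains $\cI_b$ and makes $h\mapsto h_b$ measurable, for every
$b\in\bB$. In particular, $\cC_\emptyset=\{\emptyset,\bH\}$.

\begin{definition}[{\cite[\S4.1]{HDC20}}]
In a causal finite W-game with configuration-ordering $\varphi$, player~$p$ has
\emph{perfect recall} if, for every ordering $\kappa$ with
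$\kappa^\star\in\bA^p$,
\begin{equation}\label{eq:recall}
  \bH^\varphi_\kappa\cap H\in\cI_{\kappa^\star},
  \qquad\forall H\in\cC_{\|\kappa^-\|\cap\bA^p}.
\end{equation}
\end{definition}

\subsection{Agents can check compliance under perfect recall}
\label{ssec:compliance}

For $a\in\bA^p$ and $\lambda\in\Lambda^p$, we consider the configurations in
which the agents of player~$p$ who precede~$a$ have all complied
with~$\lambda$:
\begin{equation}\label{eq:E}
  E_a(\lambda)=\{h\in\bH \,;\, \lambda_b(h)=h_b
  \text{ for every $b\in\bA^p$ strictly before $a$ in $\varphi(h)$}\}.
\end{equation}

\begin{lemma}\label{le:compliance}
In a causal finite W-game, if player~$p$ has perfect recall, then
$E_a(\lambda)\in\cI_a$ for all $a\in\bA^p$ and $\lambda\in\Lambda^p$.
\end{lemma}

\begin{proof}
Sorting the configurations $h$ by the initial segment of $\varphi(h)$ that ends
with~$a$, we get
\[
  E_a(\lambda)=\bigcup_{\kappa\,:\,\kappa^\star=a}\bH^\varphi_\kappa\cap
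  \bigl\{h\in\bH \,;\, \lambda_b(h)=h_b,\ \forall b\in\|\kappa^-\|\cap\bA^p\bigr\}.
\]
The set in braces belongs to $\cC_{\|\kappa^-\|\cap\bA^p}$, since both sides of
each of its equations are measurable with respect to that field.
By~\eqref{eq:recall}, every term of the union belongs to~$\cI_a$.
\end{proof}

\subsection{The equivalence theorem for causal finite W-games}
\label{ssec:main}

The following statement is the main result of~\cite[\S4.3]{HDC20}.

\begin{theorem}\label{th:Kuhn}
In a causal finite W-game, let $p$ be a player with perfect recall. For every
mixed W-strategy $\mu^p\in\Delta(\Lambda^p)$, there is a product-mixed
W-strategy $\pi^p=\bigotimes_{a\in\bA^p}\pi_a$ such that
\[
  \bQ^\omega_{(\mu^{-p},\mu^p)}=\bQ^\omega_{(\mu^{-p},\pi^p)},
  \qquad\forall\mu^{-p}\in\prod_{p'\neq p}\Delta(\Lambda^{p'}),
  \quad\forall\omega\in\Omega .
\]
\end{theorem}

\begin{proof}
We construct $\pi^p$, then we evaluate it at a configuration.
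\medskip

\noindent$\bullet$
Let $a\in\bA^p$. For $\lambda\in\Lambda^p$ and $\sigma\in\Lambda_a$, we set
\begin{equation}\label{eq:overwrite}
  T_a^\lambda\sigma=
  \begin{cases}
    \lambda_a & \text{on } E_a(\lambda),\\
    \sigma    & \text{elsewhere.}
  \end{cases}
\end{equation}
This mapping belongs to $\Lambda_a$, because $\lambda_a$ and $\sigma$ do and
$E_a(\lambda)\in\cI_a$ by Lemma~\ref{le:compliance}. When $\lambda$ is drawn from
$\mu^p$, the move $\sigma\mapsto T_a^\lambda\sigma$ is thus the transition of a
Markov chain on the finite set~$\Lambda_a$. Let $\pi_a$ be any stationary
distribution of this chain (Appendix~\ref{app:stationary}), so that
\begin{equation}\label{eq:stationary}
  T_a^\lambda\sigma \text{ has distribution } \pi_a
  \text{ when } (\lambda,\sigma) \text{ has distribution } \mu^p\otimes\pi_a .
\end{equation}

\noindent$\bullet$
Let $h\in\bH$, and let $a_1,\dots,a_N$ be the agents of $\bA^p$, in the order in
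which they appear in~$\varphi(h)$. We set $S_0=\Lambda^p$ and, for
$k=1,\dots,N$,
\[
  S_k=\{\lambda\in\Lambda^p \,;\, \lambda_{a_j}(h)=h_{a_j},\ \forall j\le k\},
  \qquad
  q_k=\pi_{a_k}\{\sigma\in\Lambda_{a_k} \,;\, \sigma(h)=h_{a_k}\}.
\]
By~\eqref{eq:E}, we have $h\in E_{a_k}(\lambda)$ if and only if
$\lambda\in S_{k-1}$. Therefore $(T_{a_k}^\lambda\sigma)(h)=h_{a_k}$ holds in
exactly two disjoint cases: either $\lambda\in S_k$, or $\lambda\notin S_{k-1}$
and $\sigma(h)=h_{a_k}$. Taking probabilities, we obtain
from~\eqref{eq:stationary} that
\begin{equation}\label{eq:balance}
  q_k=\mu^p(S_k)+\bigl(1-\mu^p(S_{k-1})\bigr)\,q_k ,
  \quad\text{that is,}\quad
  \mu^p(S_k)=\mu^p(S_{k-1})\,q_k .
\end{equation}
As $\mu^p(S_0)=1$ and $S_N=\Lambda^p(h)$, it follows that
\begin{equation}\label{eq:same}
  \mu^p\bigl(\Lambda^p(h)\bigr)=q_1\cdots q_N=\pi^p\bigl(\Lambda^p(h)\bigr).
\end{equation}
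This holds for every $h$, so replacing $\mu^p$ by $\pi^p$ changes no factor
in~\eqref{eq:factorization}.
\end{proof}

\subsection{Behavioral W-strategies, an explicit lottery and an example}
\label{ssec:complements}

\subsubsection*{Behavioral W-strategies}

A \emph{behavioral W-strategy} of player~$p$ assigns to each $a\in\bA^p$ and
$h\in\bH$ a distribution $\beta_a(\cdot\mid h)\in\Delta(\bU_a)$ that is
$\cI_a$-measurable in~$h$ \cite[\S3.2]{HDC20}. The behavioral form of the
theorem says that the factor of player~$p$ in~\eqref{eq:factorization} can be
produced by such a strategy.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:Kuhn}, for every
$\mu^p\in\Delta(\Lambda^p)$ there is a behavioral W-strategy such that
$\mu^p\bigl(\Lambda^p(h)\bigr)=\prod_{a\in\bA^p}\beta_a(h_a\mid h)$ for all
$h\in\bH$.
\end{corollary}

\begin{proof}
Set $\beta_a(u_a\mid h)=\sum_{\sigma\in\Lambda_a}\pi_a(\{\sigma\})\,
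\mathbf{1}_{\{\sigma(h)=u_a\}}$. This is a probability distribution in~$u_a$,
and it is $\cI_a$-measurable in~$h$ because each $\sigma$ is. The required
identity is~\eqref{eq:same}.
\end{proof}

\subsubsection*{An explicit lottery}

Agent~$a$ can realize a suitable $\pi_a$ without solving any equation. He fixes
$\sigma^0\in\Lambda_a$ and privately draws $\lambda^1,\lambda^2,\dots$
independently from~$\mu^p$. Then he \emph{follows the first draw with which the
player's earlier agents have complied}: he plays $\sigma(h)=\lambda^n_a(h)$ for
the least $n$ such that $h\in E_a(\lambda^n)$, and $\sigma(h)=\sigma^0(h)$ if
there is no such~$n$.

Indeed, as $\bH$ is finite, we have
$\sigma=T_a^{\lambda^1}\cdots T_a^{\lambda^m}\sigma^0$ for all large~$m$, so that
$\sigma$ is a random element of~$\Lambda_a$. Moreover,
$\sigma=T_a^{\lambda^1}\sigma'$, where $\sigma'$ is built in the same way from
$\lambda^2,\lambda^3,\dots$ Since $\sigma'$ is independent of $\lambda^1$ and
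distributed as $\sigma$, their common distribution
satisfies~\eqref{eq:stationary}. This is the usual construction of a stationary
distribution by backward iteration (see~\cite{DF}).

\subsubsection*{An example}

Suppose that Nature has one state and that a single player has two agents, $a$
then~$b$, with decisions in $\{0,1\}$. Agent~$a$ observes nothing, and agent~$b$
observes~$h_a$. Under $\mu^p$, a fair coin $i\in\{0,1\}$ is tossed and both
agents use the constant strategy~$i$. The outcome is $(0,0)$ or $(1,1)$, each
with probability~$1/2$. The product of the marginals of $\mu^p$ is not
equivalent to $\mu^p$, as it makes all four outcomes equally likely.

In the chain of agent~$a$, every draw overwrites the whole strategy, so that
$\pi_a$ is a fair coin. In the chain of agent~$b$, the draw~$i$ sets his reply
to $h_a=i$ equal to~$i$, and leaves his other reply unchanged. This chain is
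absorbed at the strategy $\sigma(h)=h_a$. Thus, under $\pi^p$, the first agent
tosses a coin and the second one imitates him.

\section{Discussion}
\label{sec:discussion}

The whole argument consists of Lemma~\ref{le:compliance}, the
update~\eqref{eq:overwrite} and the equation~\eqref{eq:balance}. It relates to
the three stages of~\cite{HDC20} as follows.

In~\cite[\S4.2]{HDC20}, a ratio is shown to be measurable by proving that an
atom of $\cI_a$ determines the predecessors of~$a$, as well as the decisions and
the atoms of those who belong to the same player. Here, we fix a pure strategy
instead of an atom, and~\eqref{eq:recall} applies as it stands. Any proof by
ratios must also provide for vanishing denominators,\footnote{In~\cite[\S4.2]{HDC20},
the kernel is set to zero when the denominator vanishes, and so is not a
probability distribution there. A fixed default distribution repairs this.}
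whereas~\eqref{eq:balance} holds in all cases.

In~\cite[\S3.3]{HDC20}, a behavioral strategy is converted into lotteries over
pure strategies. This stage disappears, because a stationary distribution
already is such a lottery. In exchange, we use one general fact,
Lemma~\ref{le:stationary}, which involves neither games nor information.

The product along the order of play in~\cite[\S4.3]{HDC20} is the part that we
keep. When $\mu^p(S_{k-1})>0$, Equation~\eqref{eq:balance} gives back Kuhn's
ratio $q_k=\mu^p(S_k)/\mu^p(S_{k-1})$, now as a consequence of the construction.

Our proof relies on finiteness. With a continuum of decisions, a draw may have
probability zero of agreeing with the earlier decisions, and
then~\eqref{eq:balance} carries no information. We therefore make no claim about
the continuous case treated in~\cite{HDC22}.

\appendix

\section{Background on stationary distributions}
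\label{app:stationary}

The following classical fact requires neither irreducibility nor aperiodicity.

\begin{lemma}\label{le:stationary}
If $K$ is a stochastic matrix indexed by a nonempty finite set $\bD$, there is
$\pi\in\Delta(\bD)$ such that $\pi K=\pi$.
\end{lemma}

\begin{proof}
Take $\nu\in\Delta(\bD)$ and set $\nu_n=\frac1n\sum_{j=0}^{n-1}\nu K^j$. Then
$\nu_nK-\nu_n=\frac1n(\nu K^n-\nu)$ tends to zero. Hence any limit point $\pi$
of $(\nu_n)$ in the compact set $\Delta(\bD)$ satisfies $\pi K=\pi$.
\end{proof}

With $\bD=\Lambda_a$ and
$K(\sigma,\sigma')=\mu^p\{\lambda\in\Lambda^p \,;\, T_a^\lambda\sigma=\sigma'\}$,
the equality $\pi_aK=\pi_a$ is~\eqref{eq:stationary}.

\end{document}
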